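# Worst-Case Hardness of Spherical-Linear Acquisition on Every Wide Subset of the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a spherical-linear surrogate, the Upper Confidence Bound (UCB) and Expected Improvement (EI) can be maximized quickly on a sphere, but maximizing them on the cube $[-\ell,\ell]^D$ is NP-hard. One might hope to recover tractability by trimming the cube to a better shape. We study how much this can achieve, in the worst case over designs, for arbitrary compact regions fixed before the design is seen.

Take $D^{-O(1)}\le\ell\le O(D^{-1/2})$, and suppose the region retains a fraction $\rho$ of the expected maximum of a prior draw. We reduce approximate MAXCUT on order $\rho^2D/\log^3(2/\rho)$ nodes to one acquisition problem on the region, by a randomized reduction that needs no knowledge of its shape. Acquisition is therefore NP-hard under randomized reductions whenever $\rho\ge D^{-1/2+a}$ for a fixed $a>0$. Under the randomized Gap Exponential Time Hypothesis, it takes time $\exp(\Omega(\rho^2D/\log^3(2/\rho)))$ if $\rho^2D$ grows regularly and faster than $\log^4D$. A plain list of $2^m$ corners retains a fraction of order $\sqrt{m/D}$, so this exponent is optimal up to the logarithmic factor. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we also find the best polynomial-time approximation ratio among regions with $\rho=\Omega(D^{-1/2+a})$, $0<a<1/2$, for zero responses and negligible posterior variance at the center.

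## 1 Introduction

The difficulty of acquisition in Bayesian Optimization (BO) has long been blamed on the surrogate, since Gaussian processes give highly multimodal acquisition functions. Spherical-Linear BO (SLBO; Doumont et al., 2026a) replaces the Gaussian process with a linear model on a sphere, and this has moved attention to the search region. When that region is a sphere, the usual acquisition functions can all be maximized efficiently (Fan et al., 2026). When it is a cube, Thompson sampling remains easy (Wycoff, 2026; Doumont et al., 2026b), but Wycoff proves that UCB and EI are NP-hard.

Wycoff's proof encodes the cuts of a graph in the corners of the cube, and his article also observes that practitioners tend to supply loose bounds. This suggests giving up the corners. We could round them off, use an $\ell_p$ ball, search a subspace, or take a union of such pieces. The inscribed ball is tractable, but under the usual scaling it retains a fraction of only about $D^{-1/2}$ of the optimum. Is there a tractable region that retains much more?

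We show that there is not, under standard complexity assumptions. Our results concern regions fixed before the design is seen, and the hardness is worst-case over designs. Our contributions are:

1. We define the *effective dimension* $k$ of a region. If $\ell=O(D^{-1/2})$ and the region retains a fraction $\rho$ of the prior optimum, then $k\asymp\rho^2D$.
2. We give regions of every feasible order of effective dimension on which acquisition costs $D^{O(k)}$, and $2^{O(k)}$ when $\ell=O(D^{-1/2})$, up to polynomial factors.
3. We prove that acquisition on **every** region of effective dimension $k$ approximately solves MAXCUT on order $k/\log^3(e^2D/k)$ nodes. The reduction is randomized and runs in time polynomial in $D$ and $1/\ell$. The region need not be convex, symmetric or connected.
4. For $k=\Omega(D^\alpha)$, we bound the approximation ratio achievable in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For $0<\alpha<1$ and $\ell=O(D^{-1/2})$, an $\ell_p$ ball with two corners added attains this bound when the responses are zero and the variance at the center is negligible.

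### 1.1 Notation

We write $\|\cdot\|_q$ for the usual $q$-norm and $\|\cdot\|$ for the Euclidean or operator norm. On $\mathbb R^n$ we also use the normalized versions
$$|a|_q=\Big(\frac1n\sum_j|a_j|^q\Big)^{1/q},\qquad \langle a,z\rangle=\frac1n a^\top z .$$
The vector $g\in\mathbb R^D$ is standard normal, and $\gamma_q=(\mathbb E|g_1|^q)^{1/q}$. A *region* is a nonempty compact subset of $Q=[-\ell,\ell]^D$. We take $\operatorname{sgn}(0)=1$, and logarithms are natural.

## 2 Background

We first fix the model, and then review the earlier work on which we build.

### 2.1 Spherical-Linear Bayesian Optimization

SLBO models the objective, which we maximize, as $f(x)=\beta^\top\bar P(x)$ with
$$\bar P(x)=\Big(\frac{2x}{1+\|x\|^2},\ \frac{\|x\|^2-1}{1+\|x\|^2},\ 1\Big)\in\mathbb R^{D+2}.$$
As in Wycoff's hardness theorem, the prior is $\beta\sim N(0,I)$ and the noise variance is 1. After a design $x_1,\dots,x_N$, the posterior variance is
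$$\sigma^2(x)=\bar P(x)^\top S\bar P(x),\qquad S=\Big(I+\sum_i\bar P(x_i)\bar P(x_i)^\top\Big)^{-1}.$$
With $\mu$ the posterior mean, UCB is $\mu+\kappa\sigma$ for a fixed $\kappa>0$. EI is the posterior expectation of $(f(x)-y^*)_+$.

If all responses and the incumbent $y^*$ are zero, both are positive multiples of $\sigma$. Following Wycoff, we therefore prove hardness for $\sigma$, and it transfers to UCB and EI. We call $\hat x\in\mathcal A$ a *$c$-approximate maximizer* if $\sigma(\hat x)\ge c\max_{\mathcal A}\sigma$.

The regime $\ell=O(D^{-1/2})$ contains both the input scaling of Doumont et al. (2026a) and the value $\ell=1/(10D)$ in Wycoff's theorem.

### 2.2 Hardness of Quadratic Maximization

Sharp hardness results for convex quadratic maximization are known on particular bodies: the cube (Briët et al., 2015) and $\ell_p$ balls (Bhattiprolu et al., 2018).

The closest general result is due to Bhattiprolu, Lee and Naor (2021). Under hypotheses that include Small Set Expansion, they rule out constant-factor approximation of indefinite forms on norm balls with polynomially large type-2 constant. That condition fails for the cube and for $\ell_p$ balls with $p>2$, so it does not address our question. We share with them the idea of locating a hard $\ell_p$ problem in a general norm.

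Lower bounds against every restricted search space also appear in mechanism design, where Papadimitriou et al. (2008) use the Sauer–Shelah lemma to find a Boolean cube in any rich family of sets. That argument suits regions made of corners. For curved regions we instead use the stable-law embeddings of Johnson and Schechtman (1982) and Pisier (1983).

We use the following known results.

**(F1)** There are constants $\Delta$ and $\zeta\in(0,1)$ for which it is NP-hard to find a cut within $\zeta\Delta n/2$ edges of the maximum in $n$-node graphs of degree at most $\Delta$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that sparse 3SAT with some constant gap needs exponential randomized time. The reduction from that problem has linear size, so under this hypothesis the cut problem needs randomized time $2^{\Omega(n)}$.

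**(F2)** For $B\in\mathbb R^{n\times n}$, let $\|B\|_{2\to q}=\max_{|a|_2=1}|Ba|_q$. For fixed $q\in(1,2)$ and $\xi>0$, it is NP-hard to distinguish $\|B\|_{2\to q}\ge1$ from $\|B\|_{2\to q}\le\gamma_q+\xi$ (Bhattiprolu et al., 2018, Theorem 3.1).

**(F3)** Given $m$ rational quadratic equations in $n$ variables, one can find a real solution, or report that there is none, in time $n^{O(m)}$ times a polynomial in the input length (Grigoriev and Pasechnik, 2005, Theorem 1.2).

## 3 The Effective Dimension of a Search Region

We value a region by the expected maximum of a prior draw over it. Define
$$w(\mathcal A)=\mathbb E\max_{x\in\mathcal A}\beta^\top\bar P(x),\qquad \rho(\mathcal A)=\frac{w(\mathcal A)}{w(Q)},\qquad k(\mathcal A)=\frac{w(\mathcal A)^2}{4\ell^2D}.$$
We call $\rho$ the *retained fraction* and $k$ the *effective dimension*. The proofs see the region through
$$u(x)=\frac{x}{\ell(1+\|x\|^2)}\in[-1,1]^D,\qquad h(v)=\max_{x\in\mathcal A}|v^\top u(x)|.$$
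The function $h$ is a seminorm, and $h(v)\le\|v\|_1$.

**Lemma 1.** *Every region satisfies the following.*

1. *$\mathbb Eh(g)\ge\big(\sqrt{k(\mathcal A)}-\frac15\big)\sqrt D$, and $k(\mathcal A)\le\min\{D,\,1/(2\ell^2)\}$.*
2. *If $\ell\le\lambda/\sqrt D$, then for some $c_\lambda>0$ depending only on $\lambda$,*
$$c_\lambda\rho(\mathcal A)^2D\le k(\mathcal A)\le\rho(\mathcal A)^2D,\qquad \sqrt{k(\mathcal A)}\ge c_\lambda\sqrt D\Big(\frac{\operatorname{vol}\mathcal A}{\operatorname{vol}Q}\Big)^{1/D}-\frac25 .$$

*Proof.* Appendix A.1.

## 4 Some Narrow Regions are Easy

We start with two simple benchmarks. Split the coordinates into $m\le D$ blocks whose sizes differ by at most one. Let $\mathcal C_m$ consist of the $2^m$ corners of $Q$ that are constant on each block. These are the corners of a hashing embedding like that of Nayebi et al. (2019). Let $\mathcal B_m\subseteq Q$ be the set on which every block has Euclidean norm at most $\ell$. Thus $\mathcal B_1$ is the inscribed ball and $\mathcal B_D=Q$.

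**Theorem 1.**

1. *We have $k(\mathcal C_m)\ge m/(\pi(1+\ell^2D)^2)$, and any acquisition function is maximized on $\mathcal C_m$ by evaluating it $2^m$ times.*
2. *If $m\ell^2\le1$, then $k(\mathcal B_m)\ge m/(4\pi)$. For arbitrary rational data, UCB and EI can be maximized on $\mathcal B_m$ to additive error $\delta\max_{\mathcal B_m}\sigma$ in time $D^{O(m)}$ times a polynomial in $1/\delta$ and the input length.*

*Proof.* Appendix A.2.

By Lemma 1, the second part covers every possible effective dimension $k\ge1$ up to a constant factor. When $\ell=O(D^{-1/2})$, the first part retains a fraction of order $\sqrt{\log D/D}$ in polynomial time, by enumeration alone.

## 5 Every Wide Region is Hard

Our main result shows that no shape improves much on these benchmarks.

**Theorem 2.** *For each $\zeta\in(0,1)$ there are a constant $c_\zeta>0$ and a randomized reduction with the following properties. Its inputs are $D$, $\ell$, a radius $r\in(0,\ell]$, a number $k\in[1,D]$, and a graph of degree at most $\Delta$ on*
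$$n\le c_\zeta\,\frac{k}{L^3}\quad\text{nodes},\qquad\text{where } L=\log\frac{e^2D}{k}.$$
*In time polynomial in $D$ and $1/r$, it outputs a matrix $W\in\mathbb R^{D\times n}$ and a design in the ball of radius $r$ about the origin.*

*For every region $\mathcal A$ with $k(\mathcal A)\ge k$, the following holds with probability at least $0.9$. If $\hat x$ is any $\big(1-\frac{\zeta^2}{200L}\big)$-approximate maximizer on $\mathcal A$, then $\operatorname{sgn}(W^\top\hat x)$ is a cut within $\zeta\Delta n/2$ edges of the maximum.*

*Proof.* Appendix A.5.

The reduction never looks at $\mathcal A$. If $\mathcal A$ contains even a polynomially small ball about the origin, the design can be placed inside $\mathcal A$.

To state consequences, we call a sequence of regions $\mathcal A_D\subseteq[-\ell_D,\ell_D]^D$ a *family* if $\ell_D\ge D^{-O(1)}$ and $\ell_D$ is computable in time polynomial in $D$. Randomized algorithms must succeed with probability at least $2/3$.

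**Corollary 1.** *There are absolute constants $c_0,c_1>0$ for which the following holds. Let a family satisfy $k(\mathcal A_D)\ge k_D\ge1$ for all large $D$, with $k_D$ computable in time polynomial in $D$. Put $L_D=\log(e^2D/k_D)$. Consider a randomized algorithm that returns a $(1-c_0/L_D)$-approximate maximizer on $\mathcal A_D$ for every design.*

1. *If $k_D=\Omega(D^\alpha)$ for some $\alpha>0$, the algorithm does not run in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *Suppose $k_D/\log^4D\to\infty$ and $k_{D+1}\le2k_D$. Under randomized Gap-ETH, for infinitely many $D$ the algorithm takes time at least $\exp(c_1k_D/L_D^3)$ on some design of polynomial size.*

*Proof.* Appendix A.6.

For $\ell=O(D^{-1/2})$, Lemma 1 turns this into concrete statements. Under Gap-ETH, a region that retains one percent of the optimum needs time $2^{\Omega(D)}$. So does a region with a fraction $10^{-D}$ of the cube's volume. A volume fraction of $D^{-(1/2-a)D}$, for fixed $a>0$, already gives NP-hardness under randomized reductions. The tractable inscribed ball has volume fraction $D^{-D/2}e^{O(D)}$, so the exponent $1/2$ is sharp.

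### 5.1 The Two Ingredients

The first ingredient is a random linear map that takes the symmetric convex hull of $u(\mathcal A)$ close to an $\ell_p$ ball. A Gaussian map would produce a Euclidean ball, on which the problem is easy, so we use heavier tails.

Fix $q\in(1,2)$ and $p=q/(q-1)$. Let $\theta\in\mathbb R^D$ have independent $q$-stable entries, with $\mathbb Ee^{it\theta_d}=e^{-|t|^q}$. Call $\theta$ *short* if $\|\theta\|\le R:=(400D)^{1/q}$. Draw $2n$ independent copies of $\theta$, and let the columns of $W$ be the first $n$ short ones.

**Lemma 2.** *There is an absolute constant $C$ for which the following holds. Let $1\le k\le k(\mathcal A)$ and $\epsilon\in(0,\frac12]$, and suppose*
$$Cp\sqrt{\log(2/\epsilon)}\,(n/D)^{1/p}\le\epsilon\sqrt{k/D}.\tag{1}$$
*Put $\Lambda=n^{1/q}\,\mathbb Eh(\theta)$. Then $\Lambda\ge n^{1/q}\sqrt{kD}$. With probability at least $0.97$, the matrix $W$ is defined and the vectors $z(x)=\frac n\Lambda W^\top u(x)$ satisfy*
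$$\Big|\max_{x\in\mathcal A}|\langle a,z(x)\rangle|-|a|_q\Big|\le\epsilon|a|_2\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$

*Proof.* Appendix A.3.

This is a version of the theorem of Pisier (1983). We prove it directly because we need constants that stay bounded as $q\to2$. For fixed $p$, condition (1) allows only $n\approx D(k/D)^{p/2}$, which can be polynomially smaller than $k$.

The second ingredient realizes a quadratic form as a posterior variance.

**Lemma 3.** *Let $0<r\le\ell\le1$ and $\delta\in(0,1)$. Let $M\in\mathbb R^{D\times D}$ be nonzero, singular and positive semidefinite. There is an explicit design of $2D+1$ points of norm at most $r$, each repeated $\operatorname{poly}(D,1/r,1/\delta)$ times, and a number $\tau>0$, such that*
$$u(x)^\top Mu(x)\le\sigma^2(x)/\tau\le u(x)^\top Mu(x)+\delta\|M\|\qquad\text{for all }x\in Q.$$

*Proof.* Appendix A.4.

### 5.2 Approximate Acquisition

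Trimming does improve the achievable approximation ratio, and we can say by how much. Call a design *centered* for $\mathcal A$ if $\sigma(0)\le D^{-1}\max_{\mathcal A}\sigma$, meaning that the value at the center of the cube is known accurately.

**Theorem 3.** *Fix $\alpha\in(0,1]$ and $\xi>0$, and put $\gamma=\gamma_{2/(1+\alpha)}$.*

1. *Let a family satisfy $k(\mathcal A_D)=\Omega(D^\alpha)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds a $(\gamma+\xi)$-approximate maximizer, even for centered designs.*
2. *Let $\alpha<1$, $p=2/(1-\alpha)$ and $\ell=O(D^{-1/2})$. The region $\{\|x\|_p\le\ell\}\cup\{\pm\ell\mathbf 1\}$ has effective dimension $\Omega(D^\alpha)$. For large $D$, a randomized polynomial-time algorithm finds a $(\gamma-\xi)$-approximate maximizer on it for every centered design.*

*Proof.* Appendix A.7.

The threshold $\gamma$ falls continuously from $1$ as $\alpha\to0$ to $\sqrt{2/\pi}$ at $\alpha=1$. The latter is the constant of Briët et al. (2015) for the cube itself.

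## 6 Discussion

**Summary:** We extended the hardness of UCB and EI from the cube to every fixed region of large effective dimension. Under Gap-ETH and the conditions of Corollary 1, the best running time among regions of effective dimension $k$ is exponential in $k$, up to logarithmic factors in the exponent.

**Conclusions:** Removing the corners does not remove the hardness found by Wycoff. Any region much wider than the inscribed ball inherits it. A method with a worst-case guarantee must accept an approximate maximizer, adapt the region to the design, or change the model or acquisition rule, as Wycoff's Surface Thompson Sampling does.

**Future Work:** We do not know whether the factor $L^3$ can be removed. Doing so would place the polynomial-time threshold at exactly $\rho\asymp\sqrt{\log D/D}$. We also have not shown that the ratio in Theorem 3 is attainable for designs that are not centered. Finally, our designs are adversarial, and we make no claim about those arising in typical BO runs.

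# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1 (effective dimension)

Writing $g=\beta_{1:D}$, we have
$$\beta^\top\bar P(x)=2\ell\,g^\top u(x)+\beta_{D+1}\frac{2\|x\|^2}{1+\|x\|^2}+(\beta_{D+2}-\beta_{D+1}).$$
The fraction lies between $0$ and $\|x\|\le\ell\sqrt D$, and $\mathbb E(\beta_{D+1})_+<2/5$. Also, if $x$ is chosen as a function of $g$ alone, the last two terms have mean zero. Dividing by $2\ell$ gives
$$\mathbb E\max_{\mathcal A}g^\top u\ \le\ \sqrt{k(\mathcal A)D}\ \le\ \mathbb Eh(g)+\tfrac15\sqrt D.\tag{3}$$
This proves the first claim of part 1. Since $\mathbb Eh(g)\le\mathbb E\|g\|_1<\frac45D$, it also gives $k(\mathcal A)\le D$. The bound $w(\mathcal A)\le\mathbb E\|\beta_{1:D+1}\|\le\sqrt{2D}$ gives $k(\mathcal A)\le1/(2\ell^2)$.

For part 2, choosing $x=\ell\operatorname{sgn}(g)$ in (3) shows that $k(Q)\ge2D/(\pi(1+\lambda^2)^2)$. The first claim follows because $k(\mathcal A)=\rho(\mathcal A)^2k(Q)$.

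For the volume bound, fix $x_0\in\mathcal A$. Splitting the maximum into its positive and negative parts,
$$\max_{\mathcal A}g^\top u\ \ge\ \frac{\max_{x\in\mathcal A}g^\top x}{\ell(1+\lambda^2)}-\big(g^\top u(x_0)\big)_- .$$
The last term has mean at most $\frac25\sqrt D$. Urysohn's inequality states that $\mathbb E\max_{\mathcal A}g^\top x\ge\mathbb E\|g\|\,(\operatorname{vol}\mathcal A/V_D)^{1/D}$, where $V_D$ is the volume of the unit ball. As $V_D^{1/D}\asymp D^{-1/2}$, this is at least a constant times $\ell D(\operatorname{vol}\mathcal A/\operatorname{vol}Q)^{1/D}$. Now apply (3). ∎

### A.2 Proof of Theorem 1 (easy regions)

Each block has at least $D/(2m)$ coordinates. On $\mathcal C_m$, give each block the sign of the sum of $g$ over it. Each such sum has expected absolute value at least $\sqrt{D/(\pi m)}$. So (3) gives $\sqrt{k(\mathcal C_m)D}\ge\sqrt{mD/\pi}/(1+\ell^2D)$.

On $\mathcal B_m$, let each block of $x$ have norm $\ell$ and point along the same block of $g$. That block of $g$ has expected norm at least $\sqrt{D/(\pi m)}$, and $\|x\|^2=m\ell^2\le1$. So (3) gives $\sqrt{k(\mathcal B_m)D}\ge\frac12\sqrt{mD/\pi}$.

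For the algorithm, introduce $t=\|x\|^2$. Then $(1+t)\bar P(x)=(2x,t-1,t+1)$ is affine in $(x,t)$. For thresholds $\mu_0$ and $\sigma_0\ge0$, the conditions
$$x\in\mathcal B_m,\qquad t=\|x\|^2,\qquad\mu(x)\ge\mu_0,\qquad\sigma^2(x)\ge\sigma_0^2$$
become $m+3$ constraints of degree at most two after clearing denominators. Squared slack variables turn them into equations, so (F3) applies.

Bisection on $\sigma_0$ finds $\sigma^*=\max_{\mathcal B_m}\sigma$ within a factor of two. Take a grid of $O(1/\delta')$ values of $\sigma_0$ covering $[0,\sigma^*]$ with spacing at most $\delta'\sigma^*$. For each, bisect on $\mu_0$ to precision $\delta'\sigma^*$. One of the resulting points has mean and standard deviation each at most $\delta'\sigma^*$ below those of the true maximizer. UCB and EI are nondecreasing and Lipschitz in $(\mu,\sigma)$, so it suffices to take $\delta'$ a small constant multiple of $\delta$. ∎

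### A.3 Proof of Lemma 2 (stable projection)

We compute the mean of $h$ at a fixed combination of the stable vectors, prove concentration when the vectors involved are short, and finish with a net.

**Part 1: The Mean.** Put $\Lambda_0=\mathbb Eh(\theta)$. We can write $\theta_d=A_dg_d$, with the $A_d\ge0$ iid and independent of $g$ (Samorodnitsky and Taqqu, 1994, Section 1.3). Moreover,
$$\mathbb E|\theta_d|=\frac2\pi\int_0^\infty\frac{1-e^{-t^q}}{t^2}\,dt=\frac2\pi\Gamma(1-1/q)\ge\frac2{\sqrt\pi},$$
so $\mathbb EA_d\ge\sqrt2$. Jensen's inequality conditional on $g$, together with Lemma 1, gives
$$\Lambda_0\ge\sqrt2\,\mathbb Eh(g)\ge\sqrt2\cdot\tfrac45\sqrt{kD}\ge\sqrt{kD}.$$
Let $\Theta\in\mathbb R^{D\times2n}$ hold the $2n$ copies of $\theta$. By stability, $\mathbb Eh(\Theta a)=\Lambda_0\|a\|_q$.

**Part 2: Truncation.** For real $y$ we have $\min(y^2,1)\le7(1-\frac{\sin y}y)=7\int_0^1(1-\cos sy)\,ds$. Using $1-e^{-y}\le y$ in the characteristic function, we obtain
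$$\mathbb E\min(\theta_d^2/t^2,1)\le4t^{-q}\qquad(t>0).$$
In particular $\Pr(|\theta_d|>t)\le4t^{-q}$. Let $\bar\theta_d=\theta_d\mathbf 1\{|\theta_d|\le R\}$ and $v=\mathbb E\bar\theta_d^2$. Since $4DR^{-q}=1/100$,
$$\Pr(\|\theta\|>R)\le\frac1{100},\qquad Dv\le\frac{R^2}{100},\qquad D\,\mathbb E|\theta_d-\bar\theta_d|\le\frac{pR}{100}.$$
The first bound uses $\mathbf 1\{\|\theta\|>R\}\le\sum_d\min(\theta_d^2/R^2,1)$, and the third integrates the tail. By Markov's inequality, $W$ is undefined with probability at most $0.02$.

Let $\bar\Theta$ be the entrywise truncation of $\Theta$. Short columns are unchanged by it. Fix $a\in\mathbb R^{2n}$ with $\|a\|=1$ and at most $n$ nonzero entries, and put $F=h(\bar\Theta a)$. As $h\le\|\cdot\|_1$,
$$\big|\mathbb EF-\Lambda_0\|a\|_q\big|\le\|a\|_1\frac{pR}{100}\le\frac{pR\sqrt n}{100}.\tag{4}$$

**Part 3: Concentration.** Reveal the entries of $\bar\Theta$ one at a time, and let $Y_{dj}$ be the martingale differences of $F$. The function $F$ is $|a_j|$-Lipschitz in entry $(d,j)$. Comparing that entry with an independent copy gives $Y_{dj}^2\le a_j^2(\bar\Theta_{dj}^2+v)$. Therefore
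$$V:=\sum_{d,j}\Big(Y_{dj}^2+\mathbb E[Y_{dj}^2\mid\text{past}]\Big)\le\sum_ja_j^2\big(\|\bar\Theta_{\cdot j}\|^2+3Dv\big).$$
So $V\le2R^2$ on the event $\mathcal E_a$ that every column in the support of $a$ is short.

We now use the supermartingale of Bercu and Touati (2008). The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applied to each difference, it gives $\mathbb E\exp(s(F-\mathbb EF)-s^2V/2)\le1$ for all real $s$. Hence
$$\Pr\big(|F-\mathbb EF|>t\text{ and }\mathcal E_a\big)\le2e^{-t^2/(4R^2)}.\tag{5}$$

**Part 4: The Net.** For each set of $n$ column indices, take an $\epsilon/4$-net of the unit sphere on those indices. Together these nets have at most $4^n(12/\epsilon)^n$ points. Apply (5) to all of them with $t=2R\sqrt{n\log(9600/\epsilon)}$. The total failure probability is at most $2\cdot200^{-n}\le0.01$.

Outside the two failure events, consider the net on the columns that form $W$. By (4) and (5), each of its points satisfies
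$$\big|h(Wa)-\Lambda_0\|a\|_q\big|\le C'pD^{1/q}\sqrt{n\log(2/\epsilon)}\le\frac\epsilon4\,n^{1/q-1/2}\sqrt{kD}\le\frac\epsilon4\Lambda|a|_2 .$$
Here $C'$ is absolute, and the middle step is (1) with $C=4C'$.

Put $H(a)=h(Wa)/\Lambda=\max_{\mathcal A}|\langle a,z(x)\rangle|$, and note that $\Lambda_0\|a\|_q=\Lambda|a|_q$. After rescaling, $|H(a)-|a|_q|\le\epsilon/4$ on an $\epsilon/4$-net of $\{|a|_2=1\}$. The maximum $H^*$ of the seminorm $H$ on this sphere obeys $H^*\le1+\epsilon/4+\epsilon H^*/4$, so $H^*\le2$. Passing to the nearest net point bounds the error everywhere on the sphere by $\epsilon/4+2\epsilon/4+\epsilon/4=\epsilon$. ∎

### A.4 Proof of Lemma 3 (realizing a quadratic form)

Rescale so that $\|M\|=1$, and write $M=\sum_i\omega_iv_iv_i^\top$ in an orthonormal eigenbasis. Set
$$\delta_0=\frac{\delta}{D+16/r^4},\qquad K=\big\lceil(r\delta_0)^{-2}\big\rceil,\qquad b=\frac{2r}{1+r^2}\in[r,2r].$$
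Choose $r_i\in(0,r]$ with $2r_i/(1+r_i^2)=b\sqrt{\delta_0/(\omega_i+\delta_0)}$. The design consists of $0$ and the points $\pm r_iv_i$, each repeated $K$ times. As in Wycoff's proof, opposite points cancel the cross terms, so $S^{-1}$ is block diagonal with blocks of sizes $D$ and $2$.

Put $T=2Kb^2\delta_0\ge2/\delta_0$ and $\tau=4\ell^2/T\ge1/(2K\delta_0)$. The first block of $TS$ has eigenvectors $v_i$ and eigenvalues
$$\frac{T(\omega_i+\delta_0)}{T+\omega_i+\delta_0}\in[\omega_i,\ \omega_i+\delta_0].$$
The lower bound holds because $T\delta_0\ge2\ge\omega_i(\omega_i+\delta_0)$. The first $D$ features equal $2\ell u(x)$, so this block contributes between $u^\top Mu$ and $u^\top Mu+\delta_0D$ to $\sigma^2/\tau$.

Since $M$ is singular, some $r_i$ equals $r$. The second block of $S^{-1}$ therefore dominates $K(e_0e_0^\top+e_1e_1^\top)$, where $e_0=(-1,1)$ and $e_1=(\frac{r^2-1}{r^2+1},1)$. The last two features of any $x$ equal $(1-t)e_0+te_1$ for some $t\in[0,2/r^2]$. So this block contributes between $0$ and
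$$\frac{(1-t)^2+t^2}{K\tau}\le\frac{16\delta_0}{r^4}.$$
Adding the two contributions proves the lemma. ∎

### A.5 Proof of Theorem 2 (solving MAXCUT on any region)

For $p>2$, the points of an $\ell_p$ ball farthest from its center are multiples of sign vectors. We maximize the squared distance plus a small multiple of the cut value. A dominant term that forces nearly Boolean solutions is also used by Bhaskara and Vijayaraghavan (2011). Here we must track its strength as $p\to2$.

**Part 1: The Construction.** Define
$$\operatorname{cut}(a)=\frac1{2\Delta n}\sum_{ij\in E}(a_i-a_j)^2=\langle a,Ga\rangle,$$
where $E$ is the edge set and $0\preceq G\preceq I$. A sign vector $s$ cuts $\frac{\Delta n}2\operatorname{cut}(s)$ edges. If $|a|_2=|a'|_2=1$, then $|\operatorname{cut}(a)-\operatorname{cut}(a')|\le2|a-a'|_2$.

Set
$$\vartheta=\frac1L\le\frac12,\qquad q=\frac2{1+\vartheta},\qquad p=\frac2{1-\vartheta}\le4,\qquad\eta=\frac{\zeta\vartheta}6,\qquad\epsilon=\frac{\zeta^2\vartheta}{200}.$$
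We check (1), taking $c_\zeta\le1$. Since $(D/k)^\vartheta\le e$ and $\vartheta^{-3\vartheta}\le e^{3/e}$,
$$(n/D)^{2/p}\le(c_\zeta\vartheta^3k/D)^{1-\vartheta}\le9\sqrt{c_\zeta}\,\vartheta^3k/D .$$
Also $\vartheta\log(2/\epsilon)\le\log(400/\zeta^2)$. The square of the left side of (1) is thus at most $144C^2\sqrt{c_\zeta}\log(400/\zeta^2)\,\vartheta^2k/D$. This is at most $\epsilon^2k/D$ when $c_\zeta$ is small enough in terms of $\zeta$ alone.

Draw $W$ as in Lemma 2, and assume (2) from now on. Put $M=W(I+\eta G)W^\top$, so that
$$u(x)^\top Mu(x)=\frac{\Lambda^2}n\,\Phi(z(x)),\qquad\Phi(z)=|z|_2^2+\eta\operatorname{cut}(z).$$
The matrix $M$ is singular because $n<D$, and $\ell\le1$ by Lemma 1. Output $W$ and the design of Lemma 3 with $\delta=10^{-6}\epsilon/D^2$. Neither depends on $\mathcal A$.

**Part 2: A Large Value Forces a Large Cut.** Let $x\in\mathcal A$ have $z=z(x)\ne0$. Put $a=z/|z|_2$, $s=\operatorname{sgn}(z)$ and $t=|a-s|_2$, so that $|a|_1=1-t^2/2$. Since $1/q=\vartheta+(1-\vartheta)/2$, Hölder's inequality gives $|a|_q\le|a|_1^\vartheta$. By (2),
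$$|z|_2=\langle a,z\rangle\le|a|_q+\epsilon\le1-\vartheta t^2/2+\epsilon .$$
Now $\Phi(z)=|z|_2^2(1+\eta\operatorname{cut}(a))$ and $\operatorname{cut}(a)\le\operatorname{cut}(s)+2t$. Hence
$$\log\Phi(z)\le2\epsilon-\vartheta t^2+\eta\operatorname{cut}(s)+2\eta t\le2\epsilon+\eta\operatorname{cut}(s)+\frac{\eta^2}\vartheta.\tag{6}$$

**Part 3: A Large Cut Gives a Large Value.** Let $s^*$ be a maximum cut. By (2), after possibly replacing $s^*$ with $-s^*$, some $z=z(x)$ has $\langle s^*,z\rangle\ge1-\epsilon$. Then $1-\epsilon\le|z|_2\le1+\epsilon$. So $a=z/|z|_2$ satisfies $\langle s^*,a\rangle\ge1-2\epsilon$, which means $|a-s^*|_2\le2\sqrt\epsilon$. Writing $\Phi^*=\max_{\mathcal A}\Phi(z(x))$, we obtain $\Phi^*\ge1/2$ and
$$\log\Phi^*\ge2\log(1-\epsilon)+\eta\big(\operatorname{cut}(s^*)-4\sqrt\epsilon\big)-\eta^2/2.\tag{7}$$

**Part 4: Decoding.** Since $\Lambda^2/n\ge D$, we have $\max_{\mathcal A}u^\top Mu\ge D/2$. On the other hand, $\|M\|\le2nR^2\le2D(400D)^2$. Thus $\delta\|M\|\le\epsilon\max_{\mathcal A}u^\top Mu$. By Lemma 3, a $(1-\epsilon)$-approximate maximizer $\hat x$ has
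$$\Phi(z(\hat x))\ge\big((1-\epsilon)^2-\epsilon\big)\Phi^*\ge(1-3\epsilon)\Phi^*.$$
Let $s=\operatorname{sgn}(z(\hat x))=\operatorname{sgn}(W^\top\hat x)$. As $\epsilon\le1/400$, we have $2\log(1-\epsilon)+\log(1-3\epsilon)\ge-6\epsilon$. Combining (6) and (7),
$$\operatorname{cut}(s^*)-\operatorname{cut}(s)\le4\sqrt\epsilon+\frac\eta2+\frac\eta\vartheta+\frac{8\epsilon}\eta\le\zeta\Big(\frac15+\frac1{24}+\frac16+\frac6{25}\Big)<\frac23\zeta .$$
So $s$ is within $\zeta\Delta n/2$ edges of the maximum.

**Part 5: Precision.** Stable variables can be sampled to inverse-polynomial accuracy, outside an event of inverse-polynomial probability, by the formula of Chambers et al. (1976). The columns of $W$ have polynomial norm. Since $S\preceq I$, the variance is Lipschitz in the design points with a polynomial constant. Also, $\tau\|M\|$ is at least inverse polynomial. So rounding every quantity to sufficiently small inverse-polynomial error is absorbed by the slack in the last display and in the probability $0.97$. ∎

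### A.6 Proof of Corollary 1 (running times)

Take $\zeta$ and $\Delta$ from (F1), and let $c_0=\zeta^2/200$. Given a large graph on $n$ nodes, choose the least $D$ with $c_\zeta k_D/L_D^3\ge n$. Apply Theorem 2 with $r=\ell_D$ and run the algorithm. This solves the problem in (F1) with probability at least $0.6$. Repeating and keeping the best cut increases that probability.

In case 1, $D$ is polynomial in $n$, which proves the claim.

In case 2, $L_{D+1}\ge L_D-\log2\ge L_D/2$. So $k_D/L_D^3$ grows by a factor of at most $16$ per step, and $c_\zeta k_D/L_D^3\le16n$. It follows that $\log D=o(n)$, so the reduction takes time $2^{o(n)}$. If the algorithm took time less than $\exp(c_1k_D/L_D^3)$ for all large $D$, the total time would be at most $\exp(16c_1n/c_\zeta+o(n))$. For small $c_1$ this contradicts (F1). ∎

### A.7 Proof of Theorem 3 (approximation threshold)

**Part 1: Hardness.** Fix $q\in(2/(1+\alpha),2)$ with $\gamma_q\le\gamma+\xi/3$. Let $B\in\mathbb R^{n\times n}$ be a nonzero instance of (F2), with tolerance $\xi/3$. We have $1-1/q>(1-\alpha)/2$. Hence (1) holds with $\epsilon=1/n$ when $D$ is a sufficiently large fixed power of $n$. Since $|a|_2\le\sqrt n|a|_q$, conclusion (2) gives
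$$(1-n^{-1/2})|a|_q\le\max_{\mathcal A_D}|\langle a,z(x)\rangle|\le(1+n^{-1/2})|a|_q.\tag{8}$$
Applying this to vectors of the form $Ba$ shows that
$$\max_{\mathcal A_D}|B^\top z(x)|_2\ge(1-n^{-1/2})\|B\|_{2\to q}.$$

Put $M=WBB^\top W^\top$, so that $u^\top Mu=\frac{\Lambda^2}n|B^\top z|_2^2$. For $n\ge4$ the maximum of this form is at least $D\|B\|^2/(4n)$, while $\|M\|\le nR^2\|B\|^2$. An inverse-polynomial $\delta$ in Lemma 3 therefore ensures $\delta\|M\|\le D^{-2}\max_{\mathcal A_D}u^\top Mu$. As $u(0)=0$, the resulting design is centered. Precision is handled as in Appendix A.5.

Suppose $\|B\|_{2\to q}\ge1$, and let $\hat x$ be a $(\gamma+\xi)$-approximate maximizer. Then $|B^\top z(\hat x)|_2\ge\gamma+\xi-o(1)$. Let $a$ be $B^\top W^\top\hat x$ scaled so that $|a|_2=1$. By (8),
$$|Ba|_q\ge\frac{\langle Ba,z(\hat x)\rangle}{1+n^{-1/2}}=\frac{|B^\top z(\hat x)|_2}{1+n^{-1/2}}\ge\gamma+\xi-o(1).$$
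In the other case of (F2), every such $a$ has $|Ba|_q\le\gamma+2\xi/3$. Computing $|Ba|_q$ therefore distinguishes the two cases.

**Part 2: The Algorithm.** Now let $q=2/(1+\alpha)$, the conjugate exponent of $p$, and let $\ell\le\lambda/\sqrt D$. Choosing $x=\ell D^{-1/p}\operatorname{sgn}(g)$ in (3) shows that the effective dimension is $\Omega(D^{1-2/p})=\Omega(D^\alpha)$.

From $S^{1/2}$ we can read off a matrix $B$ and vectors $b_0,b_1$ with
$$(1+\|x\|^2)\,\sigma(x)=\big\|Bx+b_0+\|x\|^2b_1\big\|,\qquad\|b_0\|=\sigma(0).$$
Let $\sigma^*$ be the maximum of $\sigma$ on the region. Averaging the vector on the right over $x=\pm\ell\mathbf 1$ gives $\ell^2D\|b_1\|\le(2+\lambda^2)\sigma^*$. On the $\ell_p$ ball we have $\|x\|^2\le\ell^2D^\alpha$. So for a centered design, on that ball,
$$\big|\sigma(x)-\|Bx\|\big|\le\sigma(0)+\|x\|^2(\|b_1\|+\sigma^*)=o(\sigma^*).$$
It thus suffices to maximize $\|Bx\|$ on the ball within any fixed factor $\gamma'\in(0,\gamma)$, and then compare the result with the two corners.

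This is the algorithm of Steinberg (2005), which we recall. Maximize the concave function $\sum_d(B^\top UB)_{dd}^{q/2}$ over $U\succeq0$ with trace 1, and call the maximum $V^q$. Rank-one choices of $U$ show that $\|B^\top v\|_q\le V\|v\|$ for all $v$. By duality, $\|Bx\|\le\ell V$ on the ball.

Draw $v\sim N(0,U)$ for the optimal $U$. Then $\mathbb E\|B^\top v\|_q^q=\gamma^qV^q$ and $\mathbb E\|v\|^2=1$. Let $\mathcal E$ be the event that $\|B^\top v\|_q\ge\gamma'V\|v\|$. By Hölder's inequality,
$$\gamma^q\le\gamma'^q+\mathbb E\big[\|v\|^q\mathbf 1_{\mathcal E}\big]\le\gamma'^q+\Pr(\mathcal E)^{1-q/2}.$$
So $\Pr(\mathcal E)$ is at least a positive constant, and this persists when $U$ is computed to small relative error. On $\mathcal E$, the point of the ball maximizing $v^\top Bx$ has $\|Bx\|\ge\gamma'\ell V$. Taking the best of a constant number of draws completes the proof. ∎
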